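# Near Age-Optimal Updating of Synchronized Flows under Interference, Fading, and Errors: A Matroid Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted networks in which $N$ flows, with synchronized packet arrivals and a common initial age, share links subject to interference, observed *i.i.d.* fading, and *i.i.d.* errors of a common probability. We determine the networks in which one policy is nearly optimal for all symmetric, non-decreasing age penalties at once. Fix a network in which, in every channel state, the link sets that can be active together form a matroid. For any placement of the flows, after $O(N\log N)$ slots, a greedy Maximum Age First policy trails every causal policy by $O(\sqrt N)$ slots in expectation, simultaneously for all such penalties. In every other network, there are placements for which each policy trails some competitor by $\Omega(N)$ slots. The order $\sqrt N$ cannot be improved in general. Without fading and errors, every matroid network has an exactly optimal periodic policy.

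## I. Introduction

A monitor or controller can act only on the updates that have reached it. If the freshest update received by time $t$ was generated at time $U(t)$, the *age of information* is $\Delta(t)=t-U(t)$ [1]. When many flows share a network, their ages can be scored in many ways: by the average, by the maximum, or by the number that exceed a deadline. A scheduler that is good for all these scores is especially useful, because it need not be tuned to the application.

Sun and Kompella [2], extending [3], showed that such a scheduler exists when arrivals are synchronized and any server can serve any flow. In discrete time, and with transmission errors, their Maximum Age First (MAF) policy stochastically minimizes every symmetric, non-decreasing penalty of the ages. Their proof pairs the $i$-th oldest flow under one policy with the $i$-th oldest flow under another. It therefore needs the flows to be interchangeable.

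In most wireless networks they are not. A flow may reach only some access points, have a channel that is rarely on, or conflict with particular other flows. For such networks, the general guarantees we know concern one objective at a time, with factors of 2 or 4 for average age [4], [5]. This paper asks which networks retain a single policy that is nearly optimal for every symmetric penalty.

We consider discrete time, synchronized arrivals, a common initial age, finitely many *i.i.d.* channel states observed by the scheduler, and a common error probability. A policy *lags* another by at most $x$ slots if its destinations hold information at least as fresh, after sorting, as the other's held $x$ slots earlier. Our contributions are as follows.

- If the feasible link sets form a matroid in every channel state, a greedy MAF policy has expected lag $O(\sqrt N)$ behind every causal policy, after $O(N\log N)$ slots (Theorem 1). The constants depend on the network, but not on the placement of flows or the arrival times. The policy needs no channel statistics.
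- In these networks we obtain the minimum time averages of the average age and the maximum age, when finite, in closed form up to $O(\sqrt N)$. The greedy policy attains both within a factor $1+O(N^{-1/2})$ (Corollary 1).
- A matroid network without fading or errors has a periodic policy with zero lag at all times (Theorem 2).
- In every non-matroid network, for suitable placements and a fresh packet in each slot, every policy lags some competitor by $\Omega(N)$ (Theorem 3).
- In a three-link matroid network with errors, every policy lags some competitor by $\Omega(\sqrt N)$ at arbitrarily late times (Theorem 4).

The main technical step is a sample-path contraction lemma, which takes the place of the coupling argument. It shows that the greedy policy halves its distance from an ideal age profile every $O(N)$ slots, until that distance is comparable to the channel fluctuations.

## II. Related Work

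Sample-path methods were developed for a single flow in [6] and for synchronized flows in [2], [3]. Kadota et al. [7] proved MAF optimal for the sum age of a symmetric broadcast network. Tripathi and Moharir [8] showed that max-age matching over ON/OFF channels is asymptotically optimal for symmetric non-decreasing penalties as both flows and channels grow in number. Here the number of simultaneous transmissions stays bounded, and the links may have different connectivity.

For general interference constraints, Talak, Karaman, and Modiano gave a stationary policy within a factor 2 of the minimum average age when channels are not observed [4]. With observed channels, they gave an age-based max-weight policy within a factor 4 [5]. With equal weights on a matroid network, the latter reduces to the greedy rule studied here. They observed in simulations that it performs much better than the bound. Corollary 1 proves this for fixed matroid networks with many flows.

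Our policy orders flows by *time since last service*, a counter introduced in [9] to control service regularity. In deterministic perpetual scheduling, Mendoza-Cadena et al. [10] showed that any feasible service frequencies on a matroid admit a schedule with maximum weighted gap at most 2. That result concerns one objective and has no channel randomness.

We use three classical ideas. The connection between matroids and greedy selection is described in [11]. Our ideal age profile corresponds to Fujishige's lexicographically optimal base of a polymatroid [12]. The quadratic penalization in Lemma 5 is borrowed from comparison proofs for viscosity solutions [13]. In addition, Theorem 2 is a short application of the cyclic ordering theorem of van den Heuvel and Thomassé [14].

Greedy optimality within each slot does not by itself give Theorem 1. The flows chosen now determine which flows become old together later, and those flows may be impossible to serve together.

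## III. System Model

### A. Notations and Definitions

We write $x_{[i]}$ for the $i$-th largest entry of a vector $\boldsymbol x$, and $\boldsymbol 1$ for the all-ones vector. Intervals of slots contain integers only.

**Definition 1.** *Matroid* [11]: A nonempty family of subsets of a finite set, called feasible sets, is a matroid if it is closed under taking subsets and, for every set $G$, all maximal feasible subsets of $G$ have the same size. This size is the *rank* of $G$.

### B. Network Model

There are $K$ links and a set $E$ of $N\ge2$ flows. Each flow is attached to one link. A link may carry any number of flows, including none.

The channel states $\omega_0,\omega_1,\ldots$ are *i.i.d.* on a finite set, and state $\omega$ has probability $\nu_\omega>0$. In state $\omega$, the link sets that can be active together form a family $\mathcal A_\omega$ closed under taking subsets. Every link can be active in some state.

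An active link transmits one packet of one of its flows. Each transmission fails independently with probability $q\in[0,1)$. A successful transmission in slot $t$ is delivered at time $t+1$. The scheduler sees $\omega_t$ before deciding and learns the outcomes at the end of the slot.

**Definition 2.** *Matroid Network:* The network is a matroid network if every $\mathcal A_\omega$ is a matroid.

Examples include the following.

1. Any $M$ links may be active. With one flow per link, this is the discrete-time system of [2].
2. Active links must be matched to distinct servers in a bipartite graph that depends on the state. This covers restricted connectivity and ON/OFF fading with unequal probabilities, possibly correlated across links.
3. Active links must have linearly independent channel vectors, as at an idealized zero-forcing receiver.

Three links in a row, where the middle link conflicts with the other two, do not form a matroid network.

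Arrivals are *synchronized*: the $j$-th packet of every flow is generated at time $S_j$ and arrives at time $A_j$, where $0\le S_j\le A_j$ are integers. The sequence $\mathcal I=\{S_j,A_j\}_{j\ge1}$ is fixed and arbitrary, so packets may arrive out of order. Initially, the transmitter and destination of each flow hold a packet generated at a common time $S_0\le0$. The freshest packet available in slot $s$ has generation time
$$W(s)=\max\big(\{S_0\}\cup\{S_j:A_j\le s\}\big).$$
Arrivals are *saturated* if $W(s)=s$ for all $s\ge-1$.

Let $\Pi$ be the set of causal policies. They may randomize, idle, resend delivered packets, and know $\mathcal I$ in advance.

### C. Age Metrics

Let $\boldsymbol\Delta_\pi(t)$ be the age vector under policy $\pi$. Let $\mathcal P_{\rm sym}$ be the set of functions on $[0,\infty)^N$ that are non-decreasing and invariant under permutations of the coordinates.

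**Definition 3.** *Lag:* For policies $P$ and $\pi$ on a common probability space, $\Lambda_{P,\pi}(t)$ is the least $x\in\{0,\ldots,t\}$ such that
$$\Delta_{[i],P}(t)\le\Delta_{[i],\pi}(t-x)+x,\qquad i=1,\ldots,N.\tag{1}$$

Condition (1) compares the sorted time stamps under $P$ at time $t$ with those under $\pi$ at time $t-x$. It holds for $x=t$ and remains true when $x$ increases. With $\Lambda=\Lambda_{P,\pi}(t)$, we have
$$p_t\big(\boldsymbol\Delta_P(t)\big)\le p_t\big(\boldsymbol\Delta_\pi(t-\Lambda)+\Lambda\boldsymbol1\big)\quad\text{for all }t\text{ and all }p_t\in\mathcal P_{\rm sym}.\tag{2}$$
Zero lag at all times gives the stochastic ordering of penalty processes used in [2]. We measure loss in time because one arrival can lower the ages by an arbitrary amount.

We also use two time averages:
$$\bar p_\pi=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\,p(\boldsymbol\Delta_\pi(t)),\qquad v_\pi(a)=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\,\big|\{n:\Delta_{n,\pi}(t)>a\}\big|.$$
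The second is the mean number of flows whose age exceeds a deadline $a$.

Finally, let $H_n(t)=t-s$, where $s<t$ is the last slot in which flow $n$ had a successful transmission, with $s=-1$ if there was none. Since $W$ is non-decreasing, every policy satisfies
$$\Delta_{[i]}(t)\ge t-W\big(t-H_{[i]}(t)\big).\tag{3}$$
Equality holds if every transmission carries the freshest available packet.

## IV. Multi-flow Status Update Scheduling: The Matroid Case

### A. Multiple Flows, Fading Channels, Transmission Errors

A set of flows is *feasible* in state $\omega$ if its flows use distinct links and these links form a set in $\mathcal A_\omega$. In a matroid network, the feasible sets of flows form a matroid on $E$. Denote its rank function by $r_\omega$.

**Definition 4.** *Greedy, Maximum Age First, Last Generated First Served (G-MAF-LGFS) policy:* In each slot $t$:

1. List the flows by decreasing $H_n(t)$, breaking ties by any causal rule.
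2. Go through the list, selecting each flow whose addition keeps the selected set feasible in state $\omega_t$.
3. Transmit the freshest available packet of each selected flow.

Under this policy $\Delta_n(t)=t-W(t-H_n(t))$, so the list is also in order of decreasing age. The policy sometimes resends a delivered packet. Such a transmission changes no age and can be replaced by a coin toss at the scheduler.

To state its performance, let $M$ be the largest number of links that can be active together, and define
$$\delta=(1-q)\min_\omega\nu_\omega,\qquad \ell=\lfloor M/\delta\rfloor,\qquad \rho(G)=(1-q)\sum_\omega\nu_\omega r_\omega(G).$$
Thus $\rho(G)$ is the largest delivery rate that the flows in $G$ can jointly obtain. The *closure* of $G\subseteq E$ is
$$\operatorname{cl}G=\{n:r_\omega(G\cup\{n\})=r_\omega(G)\text{ for all }\omega\},$$
and $F$ is a *flat* if $F=\operatorname{cl}F$.

This closure is an intersection of matroid closures. It is therefore monotone, it preserves every $r_\omega$, and $\operatorname{cl}G$ is always a flat. The empty set and $E$ are flats, and
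$$\rho(F')\ge\rho(F)+\delta\quad\text{for flats }F\subsetneq F'.\tag{4}$$
Hence a chain of flats has at most $\ell$ nonempty members. A flat contains all or none of the flows of each link, and it is the closure of at most $\ell$ flows. The number $\Phi$ of flats thus satisfies
$$2\le\Phi\le\min\{2^K,\ 2^N,\ (N+1)^\ell\}.$$

Throughout, $C$ denotes a positive constant that depends only on $M$ and $\delta$. Its value may change between occurrences.

**Theorem 1.** *(Matroid networks with fading and errors)* Consider a matroid network with synchronized arrivals as in Section III, and let $P$ be the G-MAF-LGFS policy. For all placements of flows, all $\mathcal I$, all $\pi\in\Pi$, all couplings of $P$ and $\pi$, and all $t\ge CN\log N$,
$$\Pr\big[\Lambda_{P,\pi}(t)>x\big]\le C\Phi\exp\Big(-\frac{x^2}{C(N+x)}\Big),\qquad x\ge0.\tag{5}$$
In particular, (2) holds with $\mathbb E\Lambda_{P,\pi}(t)\le C\sqrt{N\log\Phi}$.

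*Proof idea.* Count the flows that receive no delivery in a window, and slide the window backward in time. If the closure of this set remains unchanged for long enough, the count is already nearly optimal. Otherwise we reach a window at which the count, as a function of window length, has a convex corner. A corner implies that a window of nearby length was even further from optimal. Thus a large excess now requires an excess twice as large $O(N)$ slots earlier. See Appendix A for the proof. ∎

For a fixed network, the expected lag is $O(\sqrt N)$. If each flow has its own link while $M$ and $\delta$ stay fixed, it is $O(\sqrt{N\log N})$. The second case includes every static connectivity graph between $N$ flows and $M$ servers.

The proof also identifies the optimal ages. Define
$$a_i=\max_{F\ne\emptyset\text{ a flat}}\frac{|F|-i+1}{\rho(F)},\qquad i=1,\ldots,N.\tag{6}$$

**Corollary 1.** Under the conditions of Theorem 1, the following hold for every $\pi\in\Pi$, with $\gamma=C\sqrt{N\log\Phi}$.

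(a) Suppose that $\bar b=\limsup_\tau\tau^{-1}\sum_{t<\tau}(t-W(t))$ is finite. If $p(\boldsymbol\Delta)=\sum_ic_i\Delta_{[i]}$ with $c_i\ge0$ and $\sum_ic_i=1$, then
$$\bar p_P-\gamma\ \le\ \bar b+\sum_ic_ia_i\ \le\ \bar p_\pi+\gamma.$$

(b) If arrivals are saturated, then $v_P(a)\le v_\pi(a)+\gamma$ for every integer $a\ge0$.

*Proof.* See Appendix B. ∎

If $\bar b=\infty$, every policy has infinite time-average age. Otherwise, since $a_i\ge(N-i+1)/M$, part (a) gives an approximation ratio of $1+O(\sqrt{(\log\Phi)/N})$ for both average age and maximum age.

For example, let one server be shared by two links with $N/2$ flows each. Suppose that one link is always on and the other is on with probability $\beta\in(0,1/2)$. Evaluating (6), the minimum average age is
$$\bar b+\frac{N}{8(1-q)\beta(1-\beta)}+O(\sqrt N).$$
The greedy policy attains this expression without knowing $\beta$.

### B. Multiple Flows, Static Channels, No Errors

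When the channel is deterministic, both the lag and the initial transient can be removed.

**Theorem 2.** *(Matroid networks without fading or errors)* Consider a matroid network as in Section III with one channel state and $q=0$. For every placement of flows there is a periodic flow schedule, independent of $\mathcal I$, such that the policy $P^*$ that follows it and sends the freshest packets satisfies
$$p_t(\boldsymbol\Delta_{P^*}(t))\le p_t(\boldsymbol\Delta_\pi(t))$$
on every sample path, for all $t\ge0$, all $\mathcal I$, all $p_t\in\mathcal P_{\rm sym}$, and all $\pi\in\Pi$.

*Proof.* See Appendix C. ∎

## V. Multi-flow Status Update Scheduling: Converse Results

### A. Non-matroid Networks

Outside matroid networks, two time-invariant penalties already conflict at the leading order.

**Theorem 3.** *(Necessity of the matroid condition)* Suppose that some $\mathcal A_\omega$ is not a matroid. There are integers $n_1,\ldots,n_K\ge0$, not all zero, an integer $\alpha\ge1$, and a constant $c>0$ with the following property. Let $m$ be sufficiently large, place $mn_k$ flows on link $k$, and let arrivals be saturated. Then for every $P\in\Pi$ there are $\pi\in\Pi$ and $a\in\{m,\alpha m\}$ such that
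$$v_P(a)\ge v_\pi(a)+cN.$$
Moreover, $\limsup_t\mathbb E\Lambda_{P,\pi}(t)\ge cN$ under every coupling.

*Proof.* See Appendix D. ∎

Theorems 1 and 3 give the characterization. A fixed network admits, for every placement of flows and every synchronized arrival sequence, one policy with long-run expected lag $o(N)$ behind all causal policies if and only if it is a matroid network.

### B. Matroid Networks with Errors

Errors do not prevent exact optimality when the flows are interchangeable [2]. By Theorem 2, a static matroid constraint alone does not prevent it either. Together they do, even when two servers are shared by three links.

**Theorem 4.** *(Tightness of the order $\sqrt N$)* Consider three links, any two of which may be active, with one channel state and $0<q<1$. Place $2m$, $m$, and $m$ flows on the links, and let arrivals be saturated. There is $c>0$, depending only on $q$, such that the following holds for all sufficiently large $m$. For every $P\in\Pi$ there are arbitrarily large times $t$, and for each of them a policy $\pi\in\Pi$, such that under every coupling
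$$\Pr\big[\Lambda_{P,\pi}(t)>c\sqrt N\big]\ge c.$$

*Proof.* See Appendix E. ∎

The competitor in Theorem 4 aims at the maximum age at one prescribed time. This is a time-dependent penalty of the kind allowed in [2], and Theorem 1 covers such competitors.

## VI. Conclusion

For synchronized flows with observed *i.i.d.* fading and a common error probability, matroid networks are exactly the networks in which, for every placement of flows, one policy is asymptotically optimal for all symmetric age penalties in the sense of lag. Greedy MAF is such a policy, and its lag has the best possible worst-case order in $N$.

We have not optimized the dependence on $M$ and $\delta$. In particular, when the number of independently fading links grows, $\delta$ becomes exponentially small and our bound is weak.

## Appendix A: Proof of Theorem 1

We first isolate the randomness in one quantity. Lemmas 2–5 then hold on each sample path.

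Let $B_u$ be the set of flows scheduled in slot $u$, and let $D_u\subseteq B_u$ be those that succeed. For a flat $F$, put
$$Y_u(F)=|D_u\cap F|+(1-q)\big(r_{\omega_u}(F)-|B_u\cap F|\big).$$
Under every policy, $|D_u\cap F|\le Y_u(F)\le M$, and $Y_u(\emptyset)=0$. The *fluctuation* of an interval $I$ is
$$\varepsilon(I)=\max_{F,\,I'}\Big|\sum_{u\in I'}\big(Y_u(F)-\rho(F)\big)\Big|,$$
where $F$ ranges over flats and $I'$ over subintervals of $I$.

**Lemma 1.** *(Concentration)* Under every causal policy, for $z\ge0$,
$$\Pr[\varepsilon(I)>z]\le2\Phi\exp\Big(-\frac{z^2}{2M^2|I|}\Big).$$

*Proof.* Given the past, $\omega_u$, and $B_u$, the mean of $Y_u(F)$ is $(1-q)r_{\omega_u}(F)$. Given only the past, it is $\rho(F)$. The centered partial sums over $I$ therefore form a martingale whose increments lie in an interval of length $M$. If $\varepsilon(I)>z$, one of these $\Phi$ martingales exceeds $z/2$ in absolute value. The maximal Azuma–Hoeffding inequality and a union bound give the claim. ∎

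For $0\le s\le t$, let
$$O(s,t)=\{n:H_n(t)>t-s\}$$
be the set of flows with no success in $[s,t)$. For integers $a\ge0$, write
$$g_s(a)=|O(s,s+a)|,\qquad F_s(a)=\operatorname{cl}O(s,s+a).$$
Enlarging a window shrinks $O$, so
$$F_s(a)\subseteq F_s(a-1),\qquad F_{s-1}(a)\subseteq F_s(a-1).\tag{7}$$

The ideal profile is
$$f(a)=\max_{F\text{ a flat}}\big(|F|-a\rho(F)\big).$$
Put $Q=\lceil N/\delta\rceil$, so that $Q\ge N$. The function $f$ is nonnegative and $M$-Lipschitz, with $f(0)=N$ and $f(a)=0$ for $a\ge Q$. By (6), $0<a_i\le Q$, and $f(a)\le i-1$ for $a\ge a_i$.

In Lemmas 2–5, the policy is G-MAF-LGFS.

**Lemma 2.** *(Greedy Dynamics)* If $F=\operatorname{cl}O(s,t)$, then
$$D_t\cap F\subseteq O(s,t),\qquad |D_t\cap F|=Y_t(F).\tag{8}$$
Consequently,
$$g_s(a)-g_s(a+1)=Y_{s+a}(F_s(a)),\tag{9}$$
and, for $s,a\ge1$,
$$g_s(a)-g_{s-1}(a)\le Y_{s-1}(F_s(a-1))-Y_{s+a-1}(F_s(a-1)).\tag{10}$$

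*Proof.* The flows of $O(s,t)$ come first in the list in slot $t$. Hence $B_t\cap O(s,t)$ is a maximal feasible subset of $O(s,t)$. By the matroid property, its size is $r_{\omega_t}(O(s,t))=r_{\omega_t}(F)$. The feasible set $B_t\cap F$ contains it and cannot be larger, so the two sets coincide. This proves (8), and (9) follows.

For (10), observe that
$$g_s(a-1)-g_{s-1}(a)=|D_{s-1}\cap O(s,s+a-1)|\le Y_{s-1}(F_s(a-1)),$$
and subtract (9) at $a-1$. ∎

Call $(s,a)$, with $a\ge1$, a *corner* if $F_s(a)\ne F_s(a-1)$.

**Lemma 3.** *(Convexity at a Corner)* Let $(s,a)$ be a corner, let $L$ be an integer with $1\le L\le a$, and let $\varepsilon\ge\varepsilon([s,s+a+L))$. Then
$$g_s(a-L)+g_s(a+L)-2g_s(a)\ge\delta L-\ell\varepsilon.$$

*Proof.* By (9), the left side equals
$$\sum_{b=a-L}^{a-1}Y_{s+b}(F_s(b))-\sum_{b=a}^{a+L-1}Y_{s+b}(F_s(b)).$$
The flats decrease with $b$. They form at most $\ell$ runs on which the flat is constant and nonempty, and no run meets both sums. Replacing every $Y$ by $\rho$ therefore changes the expression by at most $\ell\varepsilon$. By (4), each resulting term of the first sum exceeds each term of the second by at least $\delta$. ∎

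**Lemma 4.** *(Backward Comparison)* Let $a\ge1$, $s\ge(\ell+1)a$, and $\varepsilon\ge\varepsilon([s-(\ell+1)a,\,s+a))$. There is $s'\in[s-(\ell+1)a,\,s]$ such that
$$g_s(a)\le g_{s'}(a)+2\ell\varepsilon,\tag{11}$$
and either $(s',a)$ is a corner or $g_{s'}(a)\le f(a)+\varepsilon$.

*Proof.* If $(v,a)$ is not a corner, (7) gives $F_{v-1}(a)\subseteq F_v(a-1)=F_v(a)$. Suppose that no $(v,a)$ with $s'<v\le s$ is a corner. Then the flats $F_v(a-1)$ increase over this range and form at most $\ell$ nonempty runs. Sum (10) over one run. The two sums of $Y$ involve the same flat and intervals of equal length, so they differ by at most $2\varepsilon$. Adding over the runs proves (11) for such an $s'$.

If $(v,a)$ is a corner for some $v\in[s-(\ell+1)a,\,s]$, let $s'$ be the largest such $v$. The lemma follows.

Otherwise, the flats $F_v(a)$ increase over the entire range and take at most $\ell+1$ values. The range therefore contains $a$ consecutive indices $v=s'-a+1,\ldots,s'$ on which $F_v(a-1)=F_v(a)=F$ for a single flat $F$.

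For $u\in[s',s'+a)$, take $v=u-a+1$. Then $\operatorname{cl}O(v,u)=F$, and (8) gives
$$D_u\cap F\subseteq O(v,u)\subseteq O(s',u),\qquad |D_u\cap F|=Y_u(F).$$
So no flow of $F$ succeeds twice in $[s',s'+a)$, and at least $a\rho(F)-\varepsilon$ flows of $F$ succeed there. Since $O(s',s'+a)\subseteq F$,
$$g_{s'}(a)\le|F|-a\rho(F)+\varepsilon\le f(a)+\varepsilon.\qquad∎$$

Define the *excess* at time $s$ by
$$X(s)=\max_{a\in\{0,1,\ldots\}}\big(g_s(a)-f(a)\big).$$
Then $0\le X(s)\le N$, and the maximum is attained at some $a\le Q$. Set
$$\lambda=M/\delta,\qquad R=\lceil128\lambda^2\rceil,\qquad T=2R(\ell+1)Q,\qquad C_1=160M\lambda^3.$$
Note that $1\le\ell\le\lambda$ and $3Q\le T\le CN$.

**Lemma 5.** *(Contraction)* For $s\ge T$ and $\varepsilon=\varepsilon([s-T,s+3Q))$,
$$X(s)\le\max\Big\{C_1(\varepsilon+1),\ \tfrac12\max_{s-T\le v\le s}X(v)\Big\}.$$

*Proof.* Suppose that $x=X(s)>C_1(\varepsilon+1)$, and let $a^\circ\le Q$ attain $X(s)$. Put
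$$L=\Big\lfloor\frac{x}{4M\lambda}\Big\rfloor,\qquad\kappa=\frac{\delta}{4L}.$$
Since $x\ge4M\lambda$, we have $L\ge1$ and
$$\delta L\ge\frac{x}{8\lambda^2}\ge20\ell\varepsilon.\tag{12}$$

Define
$$J_v(a)=g_v(a)-f(a^\circ)-\kappa(a-a^\circ)^2,\qquad V(v)=\max_{a\in\{0,1,\ldots\}}J_v(a).$$
Then $V(s)\ge x$. For every real $z$, we have $M|z|-\kappa z^2\le M^2/(4\kappa)=M\lambda L\le x/4$. The Lipschitz property of $f$ thus gives
$$J_v(a)\le g_v(a)-f(a)+x/4.\tag{13}$$

We claim that if $s-T+2(\ell+1)Q\le v\le s$ and $V(v)\ge x$, then some $v'\in[v-2(\ell+1)Q,\,v]$ satisfies
$$V(v')\ge V(v)+\frac{x}{64\lambda^2}.\tag{14}$$

Let $a$ attain $V(v)$. By (13),
$$g_v(a)-f(a)\ge3x/4.\tag{15}$$
The left side is at most $Ma$, because $f(a)\ge N-Ma$. Hence $a\ge L$. Also, $J_v(a)>0$ implies
$$(a-a^\circ)^2\le N/\kappa\le xN/M^2\le N^2.$$
Thus $a\le2Q$ and $a+L\le3Q$, and all slots used below lie in $[s-T,s+3Q)$.

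Apply Lemma 4 at $(v,a)$ to obtain $v'$. Its second alternative would give $g_v(a)-f(a)\le(2\ell+1)\varepsilon<3x/4$, contrary to (15). So $(v',a)$ is a corner. Lemma 3 and (11) now give
$$\begin{aligned}V(v')&\ge\tfrac12\big(J_{v'}(a-L)+J_{v'}(a+L)\big)\\&\ge J_{v'}(a)+\tfrac12(\delta L-\ell\varepsilon)-\kappa L^2\\&\ge V(v)+\tfrac14\delta L-\tfrac52\ell\varepsilon.\end{aligned}$$
By (12), the gain is at least $\delta L/8\ge x/(64\lambda^2)$. This proves (14).

Starting at $s$, apply (14) $R$ times. We reach $v\in[s-T,s]$ with $V(v)\ge3x$. By (13), $X(v)\ge3x-x/4\ge2x$. ∎

**Lemma 6.** *(Order Statistics)* Put $t_0=T\lceil\log_2N\rceil+3Q$. There is a function $\eta(y)=C\Phi\exp(-y^2/(C(N+y)))$ such that, for all integers $y\ge0$:

(a) Under every causal policy and for $t\ge Q$, $\Pr[H_{[i]}(t)<a_i-y\text{ for some }i]\le\eta(y)$.

(b) Under G-MAF-LGFS and for $t\ge t_0$, $\Pr[H_{[i]}(t)>\lceil a_i\rceil+y\text{ for some }i]\le\eta(y)$.

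*Proof.* (a) Suppose that $h=H_{[i]}(t)<a_i$, and let $F$ attain (6). At most $i-1$ flows have no success in $[t-h,t)$. Therefore
$$a_i\rho(F)=|F|-i+1\le h\rho(F)+\varepsilon([t-Q,t)).$$
Since $\rho(F)\ge\delta$, the event in (a) implies $\varepsilon([t-Q,t))>\delta y$. Apply Lemma 1.

(b) Let $X_j$ be the maximum of $X(s)$ over the epoch $[jT,(j+1)T)$. For $j\ge1$, let $\varepsilon_j=\varepsilon([(j-1)T,(j+2)T))$. Lemma 5 gives
$$X_j\le\max\{C_1(\varepsilon_j+1),\ X_{j-1}/2,\ X_j/2\},$$
and the last term can be dropped. Iterating from $X_0\le N$, we obtain for $j\ge\log_2N$
$$X_j\le\max_{0\le k<j}2^{-k}C_1(\varepsilon_{j-k}+1).$$

If $z\ge2C_1$ and $X_j>z$, then $\varepsilon_{j-k}>2^kz/(2C_1)$ for some $k$. By Lemma 1, this has probability at most
$$\sum_{k\ge0}2\Phi\exp\Big(-\frac{4^kz^2}{24C_1^2M^2T}\Big).$$
Since $T\le CN$, it follows that
$$\Pr[X_j>z]\le C\Phi e^{-z^2/(CN)}\qquad(z\ge0,\ j\ge\log_2N).\tag{16}$$
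Here $C$ is enlarged so that the bound exceeds one when $z^2\le24C_1^2M^2T$.

Now let $y\ge1$, as the case $y=0$ is trivial. Suppose that $H_{[i]}(t)>\lceil a_i\rceil+y$. Because $H_{[i]}(t)\le t+1$, the time $s_i=t-y-\lceil a_i\rceil$ is nonnegative. We have
$$|O(s_i,t)|\ge i,\qquad |O(s_i,t-y)|\le i-1+X(s_i).$$
The flats $\operatorname{cl}O(s_i,u)$ for $u\in[t-y,t)$ are nonempty and form at most $\ell$ runs. By (9), $O(s_i,\cdot)$ loses at least $\delta y-\ell\,\varepsilon([t-y,t))$ flows during these slots. Hence
$$X(s_i)+\ell\,\varepsilon([t-y,t))>\delta y.$$

By Lemma 1, the second term exceeds $\delta y/2$ with probability at most $2\Phi e^{-y/C}$. The first can exceed $\delta y/2$ only if $y<2Q$. In that case all the $s_i$ lie in $[t-3Q,t)$, which meets at most two epochs, both of index at least $\log_2N$. Applying (16) to these epochs proves (b). ∎

*Proof of Theorem 1.* Let $t\ge t_0$, and let $x=2y+1\le t$ with $y\ge0$ an integer. Under any coupling, outside an event of probability $2\eta(y)$,
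$$H_{[i],P}(t)\le\lceil a_i\rceil+y\quad\text{and}\quad H_{[i],\pi}(t-x)\ge a_i-y\quad\text{for all }i.$$
The second inequality is trivial if $y\ge Q$. If $y<Q$, then $t-x\ge Q$ and Lemma 6(a) applies.

These inequalities imply $H_{[i],P}(t)\le H_{[i],\pi}(t-x)+x$. By (3), with equality for $P$,
$$\Delta_{[i],P}(t)\le t-W\big(t-x-H_{[i],\pi}(t-x)\big)\le\Delta_{[i],\pi}(t-x)+x.$$
Thus $\Pr[\Lambda_{P,\pi}(t)>2y+1]\le2\eta(y)$. This also holds when $2y+1>t$, since the lag is at most $t$.

Adjusting $C$ gives (5). Summing the tail bound, truncated at one, and using $\log\Phi\le N$ gives the bound on the mean. ∎

## Appendix B: Proof of Corollary 1

(a) Put $b(t)=t-W(t)\ge0$ and $w_s=W(s)-W(s-1)\ge0$. The function $b$ rises by at most one per slot. So if $b(\tau)\ge\theta\tau$ for a fixed $\theta>0$, then $\sum_{t\le\tau}b(t)$ is at least of order $\tau^2$. Since $\bar b<\infty$, we conclude that $b(\tau)=o(\tau)$. Hence $\sum_{s<\tau}w_s=\tau+o(\tau)$.

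By (3),
$$\mathbb E\Delta_{[i]}(t)\ge b(t)+\sum_{h=0}^tw_{t-h}\Pr[H_{[i]}(t)>h],\tag{17}$$
with equality for $P$. Let $\Gamma=\sum_{y\ge0}\min\{1,\eta(y)\}$, so that $\Gamma\le C\sqrt{N\log\Phi}$. Lemma 6(b) gives
$$\sum_{h\ge0}\ \sup_{t\ge t_0}\Pr[H_{[i],P}(t)>h]\le\lceil a_i\rceil+\Gamma.$$
Lemma 6(a), with $y=\lceil a_i\rceil-1-h$, gives
$$\sum_{h<\lceil a_i\rceil}\ \inf_{t\ge Q}\Pr[H_{[i],\pi}(t)>h]\ge\lceil a_i\rceil-\Gamma.$$

Sum (17) over $t<\tau$ and collect the coefficient of each $w_s$. For $P$, after omitting the finitely many times $t<t_0$, every coefficient is at most $\lceil a_i\rceil+\Gamma$. For $\pi$, every coefficient with $Q\le s<\tau-Q$ is at least $\lceil a_i\rceil-\Gamma$. Multiply by $c_i$, sum over $i$, divide by $\tau$, and take the upper limit. This proves (a) with $\gamma=\Gamma+1$.

(b) With saturated arrivals and $t\ge a$, at least $|O(t-a,t)|$ flows have age above $a$, with equality for $P$. Under any policy, the expected number of successes in a flat $F$ during $a$ slots is at most $a\rho(F)$. So $v_\pi(a)\ge f(a)$. For $P$, we have $|O(t-a,t)|\le f(a)+X(t-a)$, and (16) gives $\mathbb EX(t-a)\le C\sqrt{N\log\Phi}$ for large $t$. ∎

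## Appendix C: Proof of Theorem 2

We use the following case of [14, Theorem 2.1], in which every element has weight $h$ and the cycle has length $m$.

**Lemma 7.** *(Cyclic Ordering [14])* Consider a loopless matroid with $m$ elements, rank function $r$, and rank $h$. Suppose that $h|G|\le m\,r(G)$ for every set $G$. Then each element can be assigned $h$ cyclically consecutive residues modulo $m$ so that, for each residue, the elements assigned that residue form a feasible set.

Each of these $m$ feasible sets has exactly $h$ elements, since none is larger and their sizes sum to $mh$.

*Proof of Theorem 2.* The matroid on $E$ is loopless, because every link can be active. Choose a nonempty set $E_1$ maximizing the density $|G|/r(G)$, contract it, and repeat. A set of maximum density spans no further element, so each contraction is again loopless. This gives a partition $E_1,E_2,\ldots$ of $E$.

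Let $\mathcal M_j$ be the matroid on $E_j$ obtained after contracting the earlier parts. Let $h_j$ be its rank and $d_j=|E_j|/h_j$ its density. Maximality gives $d_1\ge d_2\ge\cdots$ and shows that each $\mathcal M_j$ satisfies the hypothesis of Lemma 7. By the definition of contraction, $r(E_1\cup\cdots\cup E_j)=h_1+\cdots+h_j$, and a union of feasible sets of the $\mathcal M_j$ is feasible.

In slot $u$, for each $j$, schedule the $h_j$ flows of $E_j$ that are assigned the residue $uh_j$ modulo $|E_j|$. A flow whose residues begin at $\phi$ is served in the slots
$$\lceil\phi/h_j+kd_j\rceil,\qquad k\in\mathbb Z.$$
Its successive services are therefore $\lfloor d_j\rfloor$ or $\lceil d_j\rceil$ slots apart.

Consider any window of $a$ slots. If $d_j\le a$, every flow of $E_j$ is served in the window. If $d_j>a$, no flow of $E_j$ is served twice, so exactly $ah_j$ are served. Let $F$ be the union of the parts with $d_j>a$. These form an initial segment of the partition, so exactly $|F|-a\,r(F)$ flows are left unserved.

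Every policy leaves at least that many flows of $F$ unserved. Hence $H_{[i],P^*}(t)\le H_{[i],\pi}(t)$ for all $i$ and $t$. Now (3), with equality for $P^*$, gives $\Delta_{[i],P^*}(t)\le\Delta_{[i],\pi}(t)$. The theorem follows from the symmetry and monotonicity of $p_t$. ∎

## Appendix D: Proof of Theorem 3

Since the matroid property fails, there are a state $\omega^\circ$, a set $\mathcal K$ of links, and a maximal feasible subset $J$ of $\mathcal K$ in that state which does not have maximum size. We place flows only on $\mathcal K$. The region of delivery rates on these links is
$$\mathcal C=\Big\{(1-q)\sum_\omega\nu_\omega\boldsymbol z_\omega:\ \boldsymbol z_\omega\in\operatorname{conv}\{\boldsymbol1_G:G\in\mathcal A_\omega,\ G\subseteq\mathcal K\}\Big\}.$$
It is compact, convex, and closed downward in the nonnegative orthant. It also contains a strictly positive vector. Let $\mathcal C^*$ be the set of its points that maximize $\sum_kx_k$.

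**Lemma 8.** *(Conflicting Rates)* There is a strictly positive rational $\boldsymbol y\in\mathcal C$ such that no $\boldsymbol x\in\mathcal C^*$ satisfies $\boldsymbol x\ge\boldsymbol y$.

*Proof.* Give weight $1$ to the links of $J$ and weight $1/(2K)$ to the other links of $\mathcal K$. In state $\omega^\circ$, every feasible subset of $\mathcal K$ other than $J$ omits a link of $J$. So $J$ is the unique such set of maximum weight.

Let $\boldsymbol x^\circ$ maximize the weighted sum over $\mathcal C$. Every $\boldsymbol x\in\mathcal C$ with $\boldsymbol x\ge\boldsymbol x^\circ$ also maximizes it, and so has $\boldsymbol z_{\omega^\circ}=\boldsymbol1_J$. Replacing $J$ by a larger feasible set increases $\sum_kx_k$. Hence $\boldsymbol x\notin\mathcal C^*$.

By compactness, no point of $\mathcal C^*$ dominates any vector sufficiently close to $\boldsymbol x^\circ$. The strictly positive rational points of $\mathcal C$ are dense in $\mathcal C$, which proves the lemma. ∎

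*Proof of Theorem 3.* Choose a positive integer $\alpha$ such that $n_k=\alpha y_k$ is an integer for all $k\in\mathcal K$, and put $n_k=0$ otherwise. For $d\in\{1,\alpha\}$, define
$$\psi_d(\boldsymbol x)=\sum_{k\in\mathcal K}\min\{n_k,dx_k\}.$$
Since $x_k\le1\le n_k$ on $\mathcal K$, the maximizers of $\psi_1$ over $\mathcal C$ form $\mathcal C^*$. The maximizers of $\psi_\alpha$ are the points dominating $\boldsymbol y$. By Lemma 8, these sets are disjoint. Compactness then gives $c_0>0$ such that every $\boldsymbol x\in\mathcal C$ satisfies
$$\psi_d(\boldsymbol x)\le\max_{\mathcal C}\psi_d-2c_0\quad\text{for some }d\in\{1,\alpha\}.\tag{18}$$

Under any policy $P$, the vector of expected successes per slot over $[0,\tau)$ lies in $\mathcal C$. Let $\boldsymbol x$ be a limit point as $\tau\to\infty$. At a time $t\ge dm$, the number of flows on link $k$ with age at most $dm$ is bounded both by $mn_k$ and by the number of successes on that link in the last $dm$ slots. Averaging along the subsequence gives
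$$v_P(dm)\ge N-m\psi_d(\boldsymbol x).\tag{19}$$

Choose $d$ as in (18), and let $\boldsymbol x'$ maximize $\psi_d$. Policy $\pi$ draws its active links, independently in each slot, from a state-dependent distribution that realizes $\boldsymbol x'$. Each link sends the freshest packets of its flows in cyclic order, advancing after each success.

The number of successes on link $k$ in $dm$ slots is binomial with mean $dmx_k'$ and variance at most $dm$. These successes go to distinct flows until all flows of the link are covered. Therefore
$$v_\pi(dm)\le N-m\psi_d(\boldsymbol x')+K\sqrt{dm}.$$
Together with (18) and (19), this gives $v_P(a)\ge v_\pi(a)+c_0m$ for $a=dm$ and large $m$.

For the lag, put $h=\lfloor c_0m/(2M)\rfloor$. If $\Lambda_{P,\pi}(t)\le h$, the number of ages above $a$ under $P$ at time $t$ is at most the number above $a-h$ under $\pi$ at time $t-h$. For large $t$, at most $M$ flows under $\pi$ share any one age not exceeding $a$. Hence
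$$v_P(a)\le v_\pi(a)+Mh+N\limsup_t\Pr[\Lambda_{P,\pi}(t)>h].$$
The upper limit of the probability is thus at least $c_0m/(2N)$. Since $N=m\sum_kn_k$, both claims hold for a sufficiently small $c>0$. ∎

## Appendix E: Proof of Theorem 4

Put $\tau=\lceil2m/(1-q)\rceil$ and $\sigma=\sqrt{\tau q(1-q)}$. Generate the transmission outcomes from two independent *i.i.d.* Bernoulli$(1-q)$ sequences $\xi_u$ and $\zeta_u$. Link 1 uses $\xi_u$ whenever it is active. The first active link among links 2 and 3 uses $\zeta_u$, and if both are active, link 3 uses $\xi_u$. Define
$$Z_1(s)=\frac{\sum_{u=s}^{s+\tau-1}\xi_u-2m}{\sigma},\qquad Z_2(s)=\frac{\sum_{u=s}^{s+\tau-1}\zeta_u-2m}{\sigma}.$$
Their joint law does not depend on $s$. As $m\to\infty$, it converges to that of two independent standard normal variables, for which $\Pr[Z_1\ge0,\ Z_1+Z_2\ge0]=3/8$.

**Lemma 9.** *(One Prescribed Window)* For every $s$, some policy delivers a packet of every flow in $[s,s+\tau)$ with probability at least $3/8-o(1)$ as $m\to\infty$, uniformly in $s$.

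*Proof.* Call a flow *pending* until its first success at or after slot $s$. While link 1 has pending flows, serve one of them, together with a pending flow from whichever of links 2 and 3 has more. Afterward, activate links 2 and 3 and serve their pending flows.

Fix $\theta>0$, and suppose that $Z_1(s)\ge0$ and $Z_1(s)+Z_2(s)\ge\theta$. Then link 1 finishes within the window. Let $\xi'$ and $\zeta'$ be the sums of the two sequences over the slots that remain.

Outside an event of probability $o(1)$, at most $m^{2/3}$ slots remain, by Chebyshev's inequality. Outside another such event, $|\xi'-\zeta'|\le m^{2/5}$, by Kolmogorov's maximal inequality applied backward from the end of the window.

When link 1 finishes, the numbers $e_2,e_3$ of pending flows on the other links differ by at most one. If $e_2+e_3>0$, every success available so far has gone to a pending flow. Thus $\xi'+\zeta'\ge e_2+e_3+\theta\sigma$. For large $m$, this gives $\min\{\xi',\zeta'\}\ge\max\{e_2,e_3\}$, so both links finish. Let $m\to\infty$ and then $\theta\to0$. ∎

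**Lemma 10.** *(Overlapping Windows)* There are constants $\theta,\beta>0$ such that the following holds for large $m$, with $x=\lfloor\theta\sigma\rfloor$. For every policy $P$ and every $s$, there is $s'\ge s$ such that all flows succeed in $[s',s'+\tau+x)$ with probability at most $3/8-\beta/2$.

*Proof.* Let $0<\theta<1/12$ and $I_s=[s,s+\tau+x)$. Let $\mathcal E_s$ be the event that all flows succeed in $I_s$. Let $\chi(I)$ count the slots of $I$ in which $\xi_u=1$ but link 1 is inactive.

On $\mathcal E_s$, link 1 has at least $2m$ successes, and so do links 2 and 3 together. Therefore
$$-Z_2(s)-\theta\le\chi(I_s)/\sigma\le Z_1(s)+\theta.\tag{20}$$
In particular, $\mathcal E_s$ is contained in
$$\mathcal N_s=\{Z_1(s)\ge-\theta,\ Z_1(s)+Z_2(s)\ge-2\theta\}.$$
We show that $\Pr[\mathcal N_{s'}\setminus\mathcal E_{s'}]\ge\beta$ for some $s'\ge s$, with $\beta>0$ independent of $\theta$, $P$, and $s$.

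The event $\{Z_1(s)\ge2,\ -2\le Z_2(s)\le-1\}$ lies in $\mathcal N_s$. For large $m$, its probability is at least $2\beta_0$, where $\beta_0>0$ is an absolute constant. If its part outside $\mathcal E_s$ has probability at least $\beta_0$, take $s'=s$.

Otherwise, (20) shows that $\chi(I_s)\ge\sigma/2$ with probability at least $\beta_0$. Split $I_s$ into three intervals of length at most $\lfloor\tau/2\rfloor$. For the starting point $s'$ of one of them, the interval $I'=[s',s'+\lfloor\tau/2\rfloor)$ satisfies
$$\Pr[\chi(I')\ge\sigma/6]\ge\beta_0/3.$$
By Chebyshev's inequality, there is a constant $R_0$ such that, with probability at least $\beta_0/6$, this event occurs and the centered sums of $\xi$ and $\zeta$ over $I'$ both lie in $[-R_0\sigma,R_0\sigma]$.

Since $P$ is causal, the outcomes in the rest of $[s',s'+\tau)$ are independent of the history through $I'$. By the central limit theorem, conditionally on any history just described,
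$$0\le Z_1(s')\le1/12\quad\text{and}\quad Z_2(s')\ge0$$
hold with probability at least some $\beta_1>0$ depending only on $R_0$. In that case $\mathcal N_{s'}$ occurs, but $\chi(I_{s'})/\sigma\ge1/6>Z_1(s')+\theta$. So $\mathcal E_{s'}$ fails by (20).

In both cases we may take $\beta=\beta_0\beta_1/6$. Finally, choose $\theta$ so small that $\Pr[\mathcal N_{s'}]\le3/8+\beta/2$ for large $m$. ∎

*Proof of Theorem 4.* Given $P$ and any $s$, take $s'$ from Lemma 10 and put $t=s'+\tau+x$. Let $\pi$ be the policy of Lemma 9 for the window starting at $s'$, sending the freshest packets. For large $m$,
$$\Pr[\Delta_{[1],\pi}(t-x)\le\tau]\ge\tfrac38-\tfrac\beta4,\qquad\Pr[\Delta_{[1],P}(t)\le\tau+x]\le\tfrac38-\tfrac\beta2.$$
Under every coupling, (1) therefore fails at $x$ with probability at least $\beta/4$. On this event,
$$\Lambda_{P,\pi}(t)\ge x+1>\theta\sigma\ge\theta\sqrt{qN/2}.$$
Since $s$ was arbitrary, the theorem follows with $c=\min\{\beta/4,\ \theta\sqrt{q/2}\}$. ∎
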